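\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{model}[thm]{Model}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}_G}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Avoiding Structure from Noise:\\ A Sharp Asymptotic Trade-off for Particle Picking in White Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cryo-electron microscopy (cryo-EM) and cryo-electron tomography (cryo-ET), template matching applied to pure noise extracts patches whose class averages reproduce the templates. This structure from noise effect has been proved for template matching at high thresholds. It has remained unclear whether another picker, such as a neural network, could detect particles almost as well and avoid the effect.

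Here, we answer this question for white Gaussian noise and population maximum-likelihood classification into a fixed number $K\ge3$ of classes. Consider any picker that detects a particle $s$ with a fixed probability and has at most $\kappa$ times the optimal false-positive rate. We prove that, as $\|s\|\to\infty$, one of the class means it produces from pure noise lies within relative distance $(\sqrt\kappa-1)/\sqrt{K-2}+o(1)$ of $s$. For classification without alignment, $\kappa\le K-3$, and dimension at least $K$, we construct pickers showing that this constant is exact. We extend the bound to several particles of equal norm, to alignment over a compact group, and to finite stacks of independent picks. We also show, without taking any limit in $\|s\|$, that when the mixing weights are estimated, only pickers with no detection power produce no structure.
\end{abstract}

\section{Introduction}

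Cryo-electron microscopy (cryo-EM) and cryo-electron tomography (cryo-ET) recover molecular structures by combining many noisy observations of a particle. These observations must first be located in a micrograph or tomogram, a stage known as particle picking. The picked patches are then classified and averaged, and recognizable class averages are commonly taken as evidence that the picks contain real particles.

This evidence can mislead~\cite{henderson}. Balanov, Zabatani, and Bendory~\cite{bzb} proved that when template matching is applied to white Gaussian noise, the rescaled maximum-likelihood class means converge to the templates as the threshold grows. They observed a similar effect with the neural-network picker Topaz~\cite{topaz}, and left a theory of learned pickers open. Among the remedies they discuss are template-free picking and alternative similarity measures. This leads to the question that we study:
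\begin{quote}
\textit{How many additional false positives must a picker accept in order to keep the particle it detects out of the class averages of pure noise?}
\end{quote}

\subsection{Earlier analyses of confirmation bias}

\paragraph{Bias from alignment and initialization.}
In the Einstein from Noise experiment, every noise image is aligned to a reference and the results are averaged. This bias has been characterized for cyclic shifts~\cite{efn} and for the orthogonal Procrustes model~\cite{yinling}. A related bias toward the initialization arises in $K$-means and expectation-maximization~\cite{gmm}. These models involve no selection stage.

\paragraph{Bias from selection.}
The closest work is~\cite{bzb}, whose framework we adopt. Earlier, Wang, Yao, Chang, and Tu~\cite{wang} analyzed the average of the noise images most correlated with a single reference. Both works study a specified correlation rule. To our knowledge, no earlier result bounds the bias of the class means from below over all selection rules.

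\paragraph{Other pickers.}
Recent alternatives include a picker based on an earth mover's seminorm~\cite{emd} and rotation-invariant subspace detectors with false discovery rate control~\cite{waknin}. Guarantees of the latter kind concern how many false positives there are. We ask what the false positives look like.

\subsection{Main results and work structure}

We treat the picker as an arbitrary measurable rule acting on patches with white Gaussian noise. We assume that it detects each of $L$ particles of norm $S$ with a prescribed probability, and that its false-positive rate is at most $\kappa$ times the Neyman--Pearson benchmark. The picked noise is classified into $K$ classes by maximum likelihood. As $S\to\infty$, the root-mean-square relative distance from the particles to their nearest class means is at most
\begin{align}
D_\star\triangleq(\sqrt\kappa-1)\sqrt{\frac{L}{K-L-1}}. \label{eq:Dstar}
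\end{align}
This holds for $L=1$ whenever $K\ge3$, and for $L\ge2$ when $K$ is large enough relative to $\kappa L$ and the separation of the particles (Theorem~\ref{thm:main}). If also $\kappa L\le K-L-2$, the dimension is at least $K$, and no alignment is used, then $D_\star$ is the exact limit of what a picker can achieve (Theorem~\ref{thm:sharp}). In this regime, structure from noise follows from efficient detection, whether or not the picker uses templates.

Section~\ref{sec:prelim} formulates the problem, and Section~\ref{sec:results} states the population and finite-sample results. Section~\ref{sec:applications} specializes them to cryo-EM and cryo-ET, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendices.

\section{Preliminaries and problem formulation}\label{sec:prelim}

We write $[K]=\{0,\dots,K-1\}$, $\gamma=\mathcal N(0,I_d)$, and $\Phi$ for the standard normal distribution function.

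\subsection{Probabilistic model for the patches}

Let $G$ be a closed subgroup of the orthogonal group of $\R^d$, with Haar probability measure $\rho$. It describes the poses over which patches are aligned, so $G=\{I\}$ corresponds to classification without alignment. Set $\dist(a,b)\triangleq\min_{R\in G}\|a-Rb\|$.

\begin{model}[Particles in white Gaussian noise]\label{model}
An empty patch is $Y\sim\gamma$. A patch containing a signal $s$ is $Rs+Y$, with $R\sim\rho$ independent of $Y$. The particles to be detected are $s_\ell=Sx_\ell$, $\ell\in[L]$, where $\|x_\ell\|=1$ and $\dist(x_\ell,x_j)\ge\Delta$ for $\ell\ne j$, with $\Delta\in(0,2]$.
\end{model}

The likelihood ratio of a patch containing $s$ to an empty patch is
\begin{align}
\Lambda_s(y)\triangleq\int_G\exp\left(\langle Rs,y\rangle-\tfrac12\|s\|^2\right)d\rho(R). \label{eq:LR}
\end{align}
The extent to which alignment can fit noise is measured by
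\begin{align}
\omega\triangleq\sup_{\|u\|=1}\big(\E\|Y\|_u^2\big)^{1/2},\qquad \|y\|_u\triangleq\max_{R\in G}|\langle Ru,y\rangle|.
\end{align}
We always have $1\le\omega\le\sqrt d$, and $\omega=1$ for $G=\{I\}$. Our small parameter is $\eps\triangleq\omega/S$. Since $S^2$ is the total energy of a particle, large $S$ is compatible with a small per-pixel signal-to-noise ratio $S^2/d$.

\subsection{General selection rules}

A \emph{picker} is a measurable function $f:\R^d\to[0,1]$, which keeps a patch $y$ with probability $f(y)$. Its false-positive rate, assumed positive, and its power against $s$ are
\begin{align}
\alpha_f\triangleq\E f(Y),\qquad \beta_f(s)\triangleq\E f(Rs+Y)=\E[f(Y)\Lambda_s(Y)].
\end{align}
Fix a required power $\beta\in(0,1)$, and define the benchmarks
\begin{align}
\alpha_\ell^\star\triangleq\min\{\alpha_f:\beta_f(s_\ell)\ge\beta\},\qquad \alpha^\star\triangleq L\min_\ell\alpha_\ell^\star.
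\end{align}

\begin{definition}
For $\kappa\ge1$, a picker is \emph{$(\beta,\kappa)$-efficient} if $\beta_f(s_\ell)\ge\beta$ for all $\ell\in[L]$ and $\alpha_f\le\kappa\alpha^\star$.
\end{definition}

For $L=1$, $\alpha^\star$ is exactly the optimal false-positive rate. For $G=\{I\}$ and any $L$,
\begin{align}
\alpha^\star=L(1-\Phi(T)),\qquad T\triangleq S-\Phi^{-1}(\beta). \label{eq:T}
\end{align}
In this case, the template-matching selector $\one\{\max_\ell\langle y,x_\ell\rangle\ge T\}$ of~\cite{bzb} is $(\beta,1)$-efficient by the union bound, and $S\to\infty$ is the high-threshold limit of that work.

\begin{remark}
Our population results also cover pickers that use the entire micrograph, for example through non-maximum suppression. In white noise, the pixels outside a patch are independent of it. One may therefore take $f(y)$ to be the probability that a uniformly chosen location is picked, given that its patch equals $y$. The power is then the probability that an isolated particle is picked at its true location.
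\end{remark}

\subsection{Measuring the bias by downstream classification}

We apply the picker to pure noise. A picked patch $Z$ then has density $f/\alpha_f$ with respect to $\gamma$. The researcher fits a $K$-component Gaussian mixture model (GMM) with identity covariance and latent poses in $G$. Up to an additive constant, its population log-likelihood is
\begin{align}
\mathcal L(w,\mu)\triangleq\E\log\sum_{k\in[K]}w_k\Lambda_{\mu_k}(Z). \label{eq:lik}
\end{align}
The means $\mu_k\in\R^d$ are unrestricted. The weights range over a subset of the simplex that contains a vector $w^\circ$ with all entries at least $w_{\min}>0$. This covers both fixed weights, as in~\cite{bzb}, and freely estimated weights.

We call $(\widehat w,\widehat\mu)$ a \emph{maximum-likelihood fit} if $\mathcal L(\widehat w,\widehat\mu)\ge\sup\mathcal L-1$. This includes every exact maximizer and avoids questions of existence. We measure the bias by
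\begin{align}
D_\ell\triangleq\min_{k\in[K]}\dist\Big(x_\ell,\frac{\widehat\mu_k}{S}\Big),\qquad D\triangleq\Big(\frac1L\sum_{\ell\in[L]}D_\ell^2\Big)^{1/2}. \label{eq:D}
\end{align}
Vanishing class means give $D=1$, whereas $D=0$ means that the noise reproduces every particle exactly. An upper bound on $D$ is therefore a lower bound on the bias.

\section{Theoretical results}\label{sec:results}

All results in this section are stated under Model~\ref{model}.

\subsection{Population analysis for arbitrary pickers}

We begin with an observation that needs no asymptotics. It follows from Lindsay's gradient criterion for mixture likelihoods~\cite{lindsay}, because here the gradient is determined by the power of the picker.

\begin{proposition}[No useful picker is free of structure]\label{prop:none}
Let $K\ge2$, and let the weights range over the whole simplex. Then $\mu=0$ is an exact maximizer of~\eqref{eq:lik} if and only if $\beta_f(s)\le\alpha_f$ for every $s\in\R^d$.
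\end{proposition}

Proposition~\ref{prop:none} does not say which structure appears. The next theorem shows that, for an efficient picker, it includes the particles themselves. Its sharpest part uses the following condition.

\begin{assum}\label{assum}
$K\ge L+2$, and either $L=1$ or $\kappa L/(K-L-1)\le\Delta^2/8$.
\end{assum}

\begin{thm}[Bias of GMM centers for an arbitrary picker]\label{thm:main}
Fix $K\ge L\ge1$, $\beta$, $\kappa$, $\Delta$, and $w_{\min}$. There are constants $C,\eps_0>0$, depending only on these parameters, with the following property. If $\eps=\omega/S\le\eps_0$, then for every $(\beta,\kappa)$-efficient picker, every maximum-likelihood fit to the picked noise satisfies:
\begin{enumerate}
\item[(a)] $D\le2\sqrt{\kappa-1}+C\eps^{1/4}$.
\item[(b)] If $K\ge L+2$, then $\displaystyle\max_\ell D_\ell\le\sqrt{\frac{L(\kappa-1)}{K-L-1}}+C\eps^{1/4}$.
\item[(c)] Under Assumption~\ref{assum}, $D\le D_\star+C\eps^{1/4}$, with $D_\star$ as in~\eqref{eq:Dstar}.
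\end{enumerate}
\end{thm}

The picker may depend on $S$ and $d$ in any way, and for $G=\{I\}$ the error term does not depend on $d$. Taking $K=L$, $\kappa=1$, and $\beta=1/2$ in part (a) recovers the white Gaussian case of~\cite[Theorem~3.1]{bzb}. Parts (b) and (c) show that a picker with many times the optimal number of false positives is nearly as biased, once there are enough classes.

\paragraph{The bias mechanism.}
We show that, up to a negligible error, a picked patch can be written as
\begin{align}
Z\approx\xi+SU,\qquad \xi\sim\gamma,\quad\|U\|\le1,
\end{align}
where $\xi$ and $U$ may be dependent. The vector $U$ acts as a signal created by the selection. Its norm is limited because larger excursions of the noise are too rare to make up a noticeable share of the picks. To retain its power, the picker must accept noise that resembles the particles, so $U$ is a copy of each $x_\ell$ with probability about $1/(\kappa L)$ or more. Maximum likelihood then acts as $K$-means applied to $U$. If no center were near $x_\ell$, one could improve the fit by merging two other classes and assigning the freed center to $x_\ell$.

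\subsection{Sharpness of the bound}

\begin{thm}[Exact trade-off between bias and false positives]\label{thm:sharp}
Let $G=\{I\}$, and fix $d\ge K$, the vectors $x_\ell$, and the parameters of Theorem~\ref{thm:main}. Suppose that Assumption~\ref{assum} holds and that $\kappa L\le K-L-2$. Then
\begin{align}
\lim_{S\to\infty}\ \sup_f D=D_\star, \label{eq:sharp}
\end{align}
where $f$ ranges over the $(\beta,\kappa)$-efficient pickers and any maximum-likelihood fit is chosen for each. The limit is unchanged if $f$ is restricted to template matching with at most $K+L$ templates, each with its own threshold. If moreover $L=1$ and $\kappa\ge4$, then over all $(\beta,\kappa)$-efficient pickers,
\begin{align}
\lim_{S\to\infty}\ \inf_f\ \max_{k\in[K]}\frac{\langle\widehat\mu_k,x_0\rangle}{\|\widehat\mu_k\|}=\sqrt{1-\frac{(\sqrt\kappa-1)^2}{K-2}}, \label{eq:corr}
\end{align}
with the convention $0/0=0$.
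\end{thm}

The extremal pickers spend their additional false positives in two ways. A \emph{companion} near each particle pulls the corresponding class mean away from it. A regular simplex of \emph{decoys} occupies the remaining $K-L$ classes, so that no class is free to separate a particle from its companion. The optimal allocation gives the decoys a fraction $1-\kappa^{-1/2}$ of the picks.

\subsection{Finite-sample analysis}

\begin{proposition}[Finite stacks]\label{prop:finite}
Replace the expectation in~\eqref{eq:lik} by the average over $M$ independent picked noise patches, and fix $p_0\in(0,1)$. For each $(\beta,\kappa)$-efficient picker, Theorem~\ref{thm:main} holds with probability at least $1-p_0$, with $\eps$ replaced throughout by
\begin{align}
\eps_M\triangleq\frac\omega S+\frac{d}{MS^2}+\frac1{\sqrt M},
\end{align}
and with $C,\eps_0$ depending also on $p_0$.
\end{proposition}

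In particular, for large $S$ the conclusion can hold with far fewer picks than pixels.

\section{Applications to cryo-EM and cryo-ET}\label{sec:applications}

\subsection{2D classification}

The theory in~\cite{bzb} omits in-plane alignment and assumes $K=L$. Theorem~\ref{thm:main} allows $K>L$. It also includes in-plane alignment, by letting $G=\mathsf{SO}(2)$ act on a finite-dimensional space of images closed under rotations.

For example, take $K=200$ and a single view $s_0$. Suppose that a picker detects this view with ten times the false-positive rate of the optimal detector for that view. In the limit $S\to\infty$, some class average of pure noise is then within relative distance $0.154$ of $s_0$ after alignment, and its normalized correlation with $s_0$ is at least $0.988$. More generally, keeping all class averages at limiting relative distance at least $t>0$ from $s_0$ requires
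\begin{align}
\kappa\ge\big(1+t\sqrt{K-2}\big)^2. \label{eq:price}
\end{align}

\subsection{3D volume reconstruction}

For cryo-ET without a missing wedge, let $G=\mathsf{SO}(3)$ act on a finite-dimensional space of volumes closed under rotations. All orientations of a molecule form one orbit, so $L=1$ and no rotation grid is needed. Theorem~\ref{thm:main}(a) with $K=1$ covers subtomogram averaging. Part (c) covers 3D classification with $K\ge3$.

Theorem~\ref{thm:main} does not cover reconstruction from 2D projections. Proposition~\ref{prop:none} does, since its proof is unchanged when $Rs$ in~\eqref{eq:LR} is replaced by the projection of a rotated volume.

\section{Discussion and Outlook}\label{sec:discussion}

\paragraph{Mitigating the bias.}
In our setting, changing the similarity measure or the network architecture can keep the particle out of the class averages only at the cost~\eqref{eq:price}, which is linear in $K$. The bound concerns classification of the same pixels that were used for picking. It does not apply to likelihoods that correct for the selection, or to methods that bypass picking.

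\paragraph{Future work.}
The error term has not been optimized, and we make no numerical claim at the thresholds $T\approx4$ used in the experiments of~\cite{bzb}. Bounded $\kappa$ is a real restriction, and we have not determined $\kappa$ for existing neural-network pickers. Our results concern fits near the global maximum, so they do not describe poor local optima of expectation-maximization. The exact trade-off remains open for nontrivial $G$, and for small $K$ or dense families of views outside the range of Theorem~\ref{thm:sharp}.

\begin{thebibliography}{99}
\bibitem{gmm} A. Balanov, T. Bendory, and W. Huleihel. Confirmation bias in Gaussian mixture models. arXiv:2408.09718.
\bibitem{efn} A. Balanov, W. Huleihel, and T. Bendory. Einstein from noise: Statistical analysis. arXiv:2407.05277.
\bibitem{bzb} A. Balanov, A. Zabatani, and T. Bendory. Structure from noise: Confirmation bias in particle picking in structural biology. arXiv:2507.03951.
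\bibitem{topaz} T. Bepler et al. Positive-unlabeled convolutional neural networks for particle picking in cryo-electron micrographs. \emph{Nature Methods}, 16, 2019.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{henderson} R. Henderson. Avoiding the pitfalls of single particle cryo-electron microscopy: Einstein from noise. \emph{Proc. Natl. Acad. Sci. USA}, 110, 2013.
\bibitem{lr} E. L. Lehmann and J. P. Romano. \emph{Testing Statistical Hypotheses}. Springer, third edition, 2005.
\bibitem{lindsay} B. G. Lindsay. The geometry of mixture likelihoods: A general theory. \emph{Ann. Statist.}, 11, 1983.
\bibitem{marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32, 1986.
\bibitem{waknin} K. Mor Waknin and Y. Shkolnisky. Multiple testing for detecting rotated templates in Gaussian noise. arXiv:2611.39638.
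\bibitem{emd} D. Moshe, A. Moscovich, A. Singer, and A. Heimowitz. Particle picking with an earth mover's seminorm. arXiv:2611.27096.
\bibitem{serov} V. Serov, A. Balanov, and T. Bendory. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.
\bibitem{talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem{villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{wang} S.-H. Wang, Y.-C. Yao, W.-H. Chang, and I-P. Tu. Quantification of model bias underlying the phenomenon of ``Einstein from noise''. \emph{Statistica Sinica}, 31, 2021.
\bibitem{ward} J. H. Ward, Jr. Hierarchical grouping to optimize an objective function. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{yinling} J. Yin and S. Ling. Statistical analysis of the structure from noise phenomenon in generalized Procrustes problems. arXiv:2611.13546.
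\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Appendix organization.}
Appendix~\ref{app:facts} lists the known results that we use. Appendix~\ref{app:noise} describes the distribution of the picked noise, and Appendix~\ref{app:class} analyzes its classification. Appendix~\ref{app:main} proves Proposition~\ref{prop:none}, Theorem~\ref{thm:main}, and Proposition~\ref{prop:finite}. Appendix~\ref{app:sharp} proves Theorem~\ref{thm:sharp}.

\paragraph{Notations.}
The letter $C$ denotes constants that depend only on $K,L,\beta,\kappa,\Delta,w_{\min}$ and may change between lines. We take $\eps$ small enough in terms of these parameters, and repeatedly use $1/S\le\eps$. We write $t_+=\max(t,0)$ and $h_u(y)=\max_{R\in G}\langle Ru,y\rangle$. The function $h_u$ is subadditive, and $\|y\|_u$ is a seminorm in each of $y$ and $u$, with $h_u(y)\le\|y\|_u\le\|u\|\|y\|$. Minimizers over compact sets are chosen measurably.

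\section{Preliminaries}\label{app:facts}

\begin{enumerate}
\item[(F1)] \emph{Neyman--Pearson lemma}~\cite{lr}. If a likelihood ratio $\Lambda>0$ has an atomless distribution, then $\one\{\Lambda\ge\lambda\}$ is the almost surely unique most powerful test at its level.
\item[(F2)] \emph{Gaussian concentration}~\cite{blm}. If $F$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\P(F\ge\E F+t)\le e^{-t^2/2}$ for $t\ge0$.
\item[(F3)] \emph{Sudakov's inequality}~\cite{blm}. If $A\subset\R^d$ contains $n$ points at mutual distances at least $\delta$, then $\delta\sqrt{\log n}\le C_0\,\E\sup_{a\in A}\langle a,Y\rangle$, with $C_0$ universal.
\item[(F4)] \emph{Talagrand's inequality}~\cite{talagrand}. The quadratic Wasserstein distance satisfies $W_2(\nu,\gamma)^2\le2D_{\mathrm{KL}}(\nu\|\gamma)$. In particular, $W_2(\nu,\gamma)\le\sqrt{2\log B}$ if $d\nu/d\gamma\le B$.
\item[(F5)] \emph{Restriction of optimal couplings}~\cite[Theorem~4.6]{villani}. A $W_2$-optimal coupling of finite cost, conditioned on an event of positive probability, is optimal between its own marginals.
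\end{enumerate}

\section{The distribution of the picked noise}\label{app:noise}

The first lemma is a stability form of the Neyman--Pearson lemma. It shows that a fraction $\alpha_\ell^\star/\alpha_f$ of the false positives of any sufficiently powerful picker nearly pass the optimal test.

\begin{lem}\label{lem:NP}
Let $f$ be $(\beta,\kappa)$-efficient. For each $\ell$ there is an event $E_\ell$, determined by $Z$, such that
\begin{align}
\P(E_\ell)=\frac{\alpha_\ell^\star}{\alpha_f},\qquad \E\big[(1-h_{x_\ell}(Z/S))_+\,\big|\,E_\ell\big]\le C\eps.
\end{align}
\end{lem}

\begin{proof}
Write $\Lambda=\Lambda_{s_\ell}$ and $h=h_{x_\ell}$. The function $\Lambda$ is real-analytic, and it is nonconstant because its Laplacian is $S^2\Lambda>0$. Its level sets are therefore null. By (F1), $\alpha_\ell^\star=\P(\Lambda(Y)\ge\lambda)$, where $\lambda$ is chosen so that this test has power $\beta$. Set $V=\log(\lambda/\Lambda)$ and $r=\alpha_f/\alpha^\star_\ell\in[1,\kappa L]$.

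\paragraph{Step 1: The likelihood ratio of the best picks.}
We construct $E_\ell$ with probability $1/r$ and
\begin{align}
\E[V(Z)_+\mid E_\ell]\le\log r. \label{eq:V}
\end{align}
If $r=1$, then $f=\one\{V\le0\}$ almost surely by (F1), and we take the whole space. Otherwise, $\P(V(Z)\le0)\le1/r<1$. Since $V(Z)$ is atomless, there is $t\ge0$ such that $E_\ell=\{V(Z)\le t\}$ has probability $1/r$.

Put $f_t=f\one\{V\le t\}$, and let $\E_0$ denote integration against $\gamma$, so that $\E_0f_t=\alpha_\ell^\star$. Dividing the power requirement by $\lambda$ gives
\[
\E_0[fe^{-V}]\ge\E_0[\one\{V\le0\}e^{-V}]=\alpha^\star_\ell+\E_0(e^{-V}-1)_+.
\]
On the other hand, writing $f=(f-f_t)+f_t$ and using $f_t\le1$,
\[
\E_0[fe^{-V}]\le(\alpha_f-\alpha_\ell^\star)e^{-t}+\alpha_\ell^\star+\E_0(e^{-V}-1)_+-\E_0[f_t(1-e^{-V})_+].
\]
Hence $\E[(1-e^{-V(Z)})_+\mid E_\ell]\le(r-1)e^{-t}$. If $t\le\log r$, then~\eqref{eq:V} is immediate. If $t>\log r$, we use $v\le t(1-e^{-v})/(1-e^{-t})$ for $0\le v\le t$, which follows from concavity. Since $t/(e^t-1)$ is decreasing,
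\[
\E[V(Z)_+\mid E_\ell]\le\frac{(r-1)t}{e^t-1}\le\log r.
\]

\paragraph{Step 2: From likelihood ratio to correlation.}
Let $c=\Phi^{-1}((1+\beta)/2)$. Since $h(Rs_\ell+Y)\ge S+\langle Rx_\ell,Y\rangle$, a patch containing $s_\ell$ satisfies $h\ge S-c$ with probability at least $(1+\beta)/2$. It satisfies $\Lambda<\lambda$ with probability $1-\beta$. A change of measure on the intersection of these events, followed by (F2), gives
\[
\frac{1-\beta}2\le\lambda\,\P(h(Y)\ge S-c)\le\lambda e^{-(S-c-\omega)^2/2}.
\]
Thus $\log\lambda\ge S^2/2-C\eps S^2$. Also $\log\Lambda\le Sh-S^2/2$. Together these give $1-h(Z/S)\le V(Z)/S^2+C\eps$, and~\eqref{eq:V} completes the proof.
\end{proof}

We next obtain the decomposition described in Section~\ref{sec:results}. The idea of applying a transport inequality to conditioned measures goes back to Marton~\cite{marton}.

\begin{proposition}[Picked noise as signal plus noise]\label{prop:decomp}
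Let $f$ be $(\beta,\kappa)$-efficient. One can define $\xi\sim\gamma$ and $U$ jointly with $Z$ so that $\|U\|\le1$ and
\begin{align}
\E\Big\|\frac{Z-\xi}S-U\Big\|^2\le C\eps,\qquad \P(U\in Gx_\ell)\ge\frac1{\kappa L}-C\eps\quad(\ell\in[L]).
\end{align}
\end{proposition}

\begin{proof}
We proceed in two steps.

\paragraph{Step 1: The size of the displacement.}
For some fixed $R\in G$, the picker accepts $Rs_0+Y$ with probability at least $\beta$. Applying (F1) to this simple alternative gives $\alpha_f\ge1-\Phi(S-\Phi^{-1}(\beta))$, and so $\sqrt{2\log(1/\alpha_f)}\le S+C$.

Let $(Z,\xi)$ be a $W_2$-optimal coupling with $\xi\sim\gamma$, and put $H=(Z-\xi)/S$. Condition on an event $E$ of probability $m>0$. The conditional laws of $Z$ and $\xi$ have densities at most $1/(\alpha_fm)$ and $1/m$ with respect to $\gamma$. By (F5), the triangle inequality for $W_2$, and (F4),
\[
S\,\E[\|H\|^2\mid E]^{1/2}\le\sqrt{2\log\tfrac1{\alpha_fm}}+\sqrt{2\log\tfrac1m}\le S+C+2\sqrt{2\log\tfrac1m}.
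\]
Since $m\log(1/m)$ is bounded, $\E[\|H\|^2\one_E]\le(\sqrt m+C/S)^2\le m+C\eps$. Taking $E=\{\|H\|>1\}$, if this event is not null, yields
\begin{align}
\E(\|H\|^2-1)_+\le C\eps. \label{eq:ball}
\end{align}

\paragraph{Step 2: The copies of the particles.}
By subadditivity of $h_{x_\ell}$,
\begin{align*}
\dist(H,x_\ell)^2&=\|H\|^2+1-2h_{x_\ell}(H)\\
&\le(\|H\|^2-1)_++2\big(1-h_{x_\ell}(Z/S)\big)_++2\|\xi\|_{x_\ell}/S.
\end{align*}
Lemma~\ref{lem:NP} and~\eqref{eq:ball} give $\E[\one_{E_\ell}\dist(H,x_\ell)^2]\le C\eps$. For $j\ne\ell$, we have $\dist(H,x_\ell)^2+\dist(H,x_j)^2\ge\Delta^2/2$, and so $\P(E_\ell\cap E_j)\le C\eps$.

On $E_\ell\setminus\bigcup_{j<\ell}E_j$, let $U$ be a point of $Gx_\ell$ nearest to $H$. Outside $\bigcup_\ell E_\ell$, let $U=H/\max(1,\|H\|)$, so that $\|H-U\|^2\le(\|H\|^2-1)_+$ there. Both claims follow, since $\P(E_\ell)\ge1/(\kappa L)$.
\end{proof}

\section{Classification of the picked noise}\label{app:class}

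For a random vector $U$ in the closed unit ball and centers $c=(c_k)_{k\in[K]}$, define
\begin{align}
\Psi(c)\triangleq\E\min_k\dist(U,c_k)^2,\qquad\Psi^\star\triangleq\inf_c\Psi(c)\le1.
\end{align}
Projecting the centers onto the unit ball does not increase $\Psi$.

\subsection{From maximum likelihood to $K$-means}

The relation between Gaussian mixtures and $K$-means at small variance is well known; see, for example,~\cite{serov}. We need a version that allows alignment and is uniform in the dimension.

\begin{lem}\label{lem:kmeans}
Let $X,U$ be square-integrable random vectors with $\|U\|\le1$. Suppose that $0<\delta\le1/2$, $\omega/S\le\delta^2$, and
\begin{align}
\sup_{\|u\|=1}\E\|X-U\|_u^2\le\delta^2. \label{eq:weak}
\end{align}
Then every maximum-likelihood fit to the law of $SX$ satisfies $\Psi(\widehat\mu/S)\le\Psi^\star+C\delta$.
\end{lem}

\begin{proof}
Write $N=X-U$.

\paragraph{Step 1: Upper bound on the likelihood.}
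Fix any centers $c$. Let $B$ be the maximum of $\|N\|_{c_k/\|c_k\|}$ over the nonzero centers, or $0$ if there are none. Then $\E B^2\le K\delta^2$. For any $k$ and $R$, put $t=\|U-Rc_k\|$. Since $\|c_k\|\le1+t$,
\[
2\langle Rc_k,X\rangle-\|c_k\|^2\le\|U\|^2-t^2+2(1+t)B\le\|U\|^2-(1-\delta)t^2+2B+\frac{B^2}\delta.
\]
Bounding the mixture over $(k,R)$ by its largest term gives, for all weights $w$,
\begin{align}
\frac2{S^2}\mathcal L(w,Sc)\le\E\|U\|^2-(1-\delta)\Psi(c)+C\delta. \label{eq:up}
\end{align}

\paragraph{Step 2: Lower bound on the likelihood.}
Fix centers $b$ in the unit ball, and let $G_k=\{R\in G:\|Rb_k-b_k\|\le\delta\}$. Take a maximal $\delta$-separated subset $\{R_jb_k\}_j$ of the orbit of $b_k$. The sets $R_jG_k$ cover $G$, so (F3) gives
\[
\log\frac1{\rho(G_k)}\le\frac{C\omega^2}{\delta^2}\le C\delta^2S^2.
\]
Let $a_k$ be the average of $Rb_k$ over $G_k$. Then $\|a_k\|\le1$ and $\|a_k-b_k\|\le\delta$. For any $R\in G$, restrict the integral~\eqref{eq:LR} to $RG_k$ and apply Jensen's inequality:
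\begin{align*}
\frac2{S^2}\log\Lambda_{Sb_k}(SX)&\ge2\langle Ra_k,X\rangle-\|b_k\|^2-C\delta^2\\
&\ge\|U\|^2-\|U-Rb_k\|^2-2\|N\|_{a_k}-C\delta.
\end{align*}
Choose $(k,R)$ to minimize $\|U-Rb_k\|$. Using $w_k^\circ\ge w_{\min}$, $S^{-2}\le\delta$, and $\E\max_k\|N\|_{a_k}\le\sqrt K\delta$, we obtain
\begin{align}
\frac2{S^2}\mathcal L(w^\circ,Sb)\ge\E\|U\|^2-\Psi(b)-C\delta. \label{eq:low}
\end{align}
By~\eqref{eq:up} and~\eqref{eq:low}, any fit satisfies $(1-\delta)\Psi(\widehat\mu/S)\le\Psi^\star+C\delta$. The claim follows from $\Psi^\star\le1$ and $\delta\le1/2$.
\end{proof}

\subsection{An extremal inequality for $K$-means}

We use the following variance identity. For points $b_i$ with masses $m_i$, total mass $q>0$, and weighted mean $\bar b$,
\begin{align}
\sum_im_i\|b_i-\bar b\|^2=\frac1q\sum_{i<j}m_im_j\|b_i-b_j\|^2. \label{eq:ward}
\end{align}
In particular, merging two classes with masses $m,m'$ and means $b,b'$ raises the total within-class variance by $\frac{mm'}{m+m'}\|b-b'\|^2$, as in Ward's method~\cite{ward}.

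\begin{lem}\label{lem:extremal}
Let $\|U\|\le1$ and $\P(U\in Gx_\ell)\ge\eta/L$ for all $\ell$, where $0<\eta\le1$. Suppose that $\Psi(c)\le\Psi^\star+\tau$. Define $D_\ell$ and $D$ by~\eqref{eq:D} with $\widehat\mu/S$ replaced by $c$, and put $\zeta=\sqrt{L\tau/\eta}$.
\begin{enumerate}
\item[(a)] If $K\ge L$, then $D\le2\sqrt{\eta^{-1}-1}+\zeta$.
\item[(b)] If $K\ge L+2$, then $\max_\ell D_\ell\le B_\eta+2\zeta$, where $B_\eta^2\triangleq L(\eta^{-1}-1)/(K-L-1)$.
\item[(c)] If $K\ge L+2$, and either $L=1$ or $B_\eta+\zeta<\Delta/2$, then
\[
D\le(\eta^{-1/2}-1)\sqrt{\frac L{K-L-1}}+2\zeta.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The events $A_\ell=\{U\in Gx_\ell\}$ are disjoint. Using the $x_\ell$ as centers gives $\Psi^\star\le4(1-\eta)$, while $\Psi(c)\ge\eta D^2$. This proves (a). Assume now that $K\ge L+2$.

\paragraph{Step 1: Aligned classes.}
Choose $J\in[K]$ and $W\in GU$ to minimize $\|W-c_J\|$. On $A_\ell$ the orbit $GU$ is constant, so we may choose constant values $J=k_\ell$ and $W=x_\ell'\in Gx_\ell$ there. Let $m_k=\P(J=k)$ and $b_k=\E[W\mid J=k]$, with $b_k=0$ if $m_k=0$. Then $\|b_k\|\le1$ and
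\begin{align}
\Psi(c)=\E\|W-b_J\|^2+\sum_km_k\|b_k-c_k\|^2. \label{eq:pyth}
\end{align}
For every partition of the probability space into at most $K$ events, the total within-class variance of $W$ is at least $\Psi^\star$. Hence the last sum in~\eqref{eq:pyth} is at most $\tau$, and no such partition improves on that of $J$ by more than $\tau$. Since $m_{k_\ell}\ge\eta/L$, the first fact gives
\begin{align}
D_\ell\le d_\ell+\zeta,\qquad d_\ell\triangleq\|x_\ell'-b_{k_\ell}\|. \label{eq:Dd}
\end{align}

\paragraph{Step 2: Merging two classes.}
Let $m=\P(J\in\{k_0,\dots,k_{L-1}\})\ge\eta$. Choose $n=K-L$ indices outside this set, and let $q\le1-m$ be their total mass. We claim that two of these classes can be merged at a cost of at most
\[
g\triangleq\frac{1-m}{K-L-1}.
\]
This is clear if one of them is empty. Otherwise, summing over pairs of the chosen indices and using~\eqref{eq:ward},
\[
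\sum_{i<j}m_im_j\|b_i-b_j\|^2\le q^2,\qquad\sum_{i<j}(m_i+m_j)=(n-1)q.
\]
Some pair therefore has merging cost at most $q/(n-1)\le g$.

\paragraph{Step 3: Splitting off a particle.}
Fix $\ell$, and put $a=\P(A_\ell)$. If $m_{k_\ell}>a$, making $A_\ell$ a separate class lowers the variance by $am_{k_\ell}d_\ell^2/(m_{k_\ell}-a)$. Together with the merge in Step 2, this leaves at most $K$ classes, so the gain is at most $g+\tau$. If $m_{k_\ell}=a$, then $d_\ell=0$. In both cases,
\begin{align}
d_\ell^2\le\Big(\frac1a-\frac1{m_{k_\ell}}\Big)(g+\tau)\le\Big(\frac L\eta-\frac1{m_{k_\ell}}\Big)g+\zeta^2. \label{eq:split}
\end{align}
Since $m\ge\eta$, this gives $d_\ell\le B_\eta+\zeta$. With~\eqref{eq:Dd}, part (b) follows.

\paragraph{Step 4: Optimizing the masses.}
If $k_\ell=k_j$ for some $\ell\ne j$, then $\Delta\le d_\ell+d_j\le2(B_\eta+\zeta)$. Under the hypothesis of (c), the indices $k_\ell$ are therefore distinct. Thus $\sum_\ell m_{k_\ell}=m$, and $L^{-1}\sum_\ell m_{k_\ell}^{-1}\ge L/m$ by convexity. Averaging~\eqref{eq:split} gives
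\[
\frac1L\sum_\ell d_\ell^2\le\frac L{K-L-1}\Big(\frac1\eta-\frac1m\Big)(1-m)+\zeta^2.
\]
Finally, by the arithmetic--geometric mean inequality,
\[
\Big(\frac1\eta-\frac1m\Big)(1-m)=\frac1\eta+1-\frac m\eta-\frac1m\le(\eta^{-1/2}-1)^2.
\]
Combining these bounds with~\eqref{eq:Dd} proves (c).
\end{proof}

\section{Proofs of the bounds for arbitrary pickers}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:none}}

We have $\mathcal L(w,0)=0$ and $\E\Lambda_s(Z)=\beta_f(s)/\alpha_f$. If this ratio is at most $1$ for all $s$, then Jensen's inequality gives $\mathcal L\le0$ everywhere.

Conversely, suppose that the ratio exceeds $1$ for some $s$. Put weight $t$ on the mean $s$ and weight $1-t$ on the mean $0$. As $t$ decreases from $1/2$ to $0$, the function $t^{-1}\log(1+t(\Lambda_s-1))$ increases to $\Lambda_s-1$, and it is bounded below by $-2\log2$. By monotone convergence, $\mathcal L/t\to\beta_f(s)/\alpha_f-1>0$. Hence $\mu=0$ is not a maximizer.\qed

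\subsection{Proof of Theorem~\ref{thm:main}}

Take $\xi$ and $U$ from Proposition~\ref{prop:decomp}, and let $X=Z/S$. For every unit vector $u$,
\begin{align}
\E\|X-U\|_u^2\le\frac2{S^2}\E\|\xi\|_u^2+2\,\E\Big\|\frac{Z-\xi}S-U\Big\|^2. \label{eq:noise}
\end{align}
The right-hand side is at most $C\eps$. Lemma~\ref{lem:kmeans} with $\delta=C\sqrt\eps$ gives $\Psi(\widehat\mu/S)\le\Psi^\star+C\sqrt\eps$.

Apply Lemma~\ref{lem:extremal} with $\eta=\kappa^{-1}-C\eps$ and $\tau=C\sqrt\eps$. Then $\eta^{-1}\le\kappa+C\eps$ and $\zeta\le C\eps^{1/4}$, which proves (a) and (b). If $L\ge2$ and Assumption~\ref{assum} holds, then $B_\eta+\zeta\le\Delta/\sqrt8+C\eps^{1/4}<\Delta/2$ for small $\eps$. Lemma~\ref{lem:extremal}(c) therefore applies, as it does for $L=1$, and proves (c).\qed

\subsection{Proof of Proposition~\ref{prop:finite}}

Realize the sample as the first coordinates of independent copies $(Z_i,\xi_i,U_i)$, $i\in[M]$, of the triple in Proposition~\ref{prop:decomp}. Let $\P_M$ and $\E_M$ refer to their empirical distribution. With $C$ depending also on $p_0$, each of the following bounds fails with probability at most $p_0/3$:
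\begin{gather*}
\min_\ell\P_M(U\in Gx_\ell)\ge\frac1{\kappa L}-C\eps-\frac C{\sqrt M},\qquad \E_M\Big\|\frac{Z-\xi}S-U\Big\|^2\le C\eps,\\
\sup_{\|u\|=1}\big(\E_M\|\xi\|_u^2\big)^{1/2}\le2\omega+C\sqrt{d/M}.
\end{gather*}
The first two follow from the inequalities of Chebyshev and Markov. For the third, $F(u)=(\E_M\|\xi\|_u^2)^{1/2}$ is a seminorm. Its supremum on the sphere is thus at most twice its maximum on a $1/2$-net, which can be chosen with at most $5^d$ points. For a fixed unit vector $u$, $F(u)$ is an $M^{-1/2}$-Lipschitz function of $(\xi_i)_{i\in[M]}$ with mean at most $\omega$. The third bound now follows from (F2) and a union bound.

When all three bounds hold, the empirical version of~\eqref{eq:noise} is at most $C\eps_M$. Lemmas~\ref{lem:kmeans} and~\ref{lem:extremal} hold for arbitrary distributions. The proof of Theorem~\ref{thm:main} therefore applies to $\P_M$, with $\eps_M$ in place of $\eps$.\qed

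\section{Construction of the extremal pickers}\label{app:sharp}

Throughout this appendix, $G=\{I\}$, $d$ is fixed, and $S\to\infty$.

\subsection{Prescribing the distribution of the picks}

The next lemma is a converse to Proposition~\ref{prop:decomp}.

\begin{lem}\label{lem:realize}
Let $\nu=\sum_ip_i\delta_{v_i}$ be a probability distribution on finitely many distinct points of the closed unit ball, with all $p_i>0$ and $\nu(\{x_\ell\})=1/(\kappa L)$ for every $\ell$. For all large $S$, there are a $(\beta,\kappa)$-efficient picker and a vector $U\sim\nu$, defined jointly with $Z$, such that $\E\|Z/S-U\|^2\to0$. If all $\|v_i\|=1$, the picker is template matching with templates $v_i$ and individual thresholds.
\end{lem}

\begin{proof}
By~\eqref{eq:T}, $\alpha^\star=e^{-(1+o(1))S^2/2}$. We choose sets $A_i$ with $\gamma(A_i)=p_i\kappa\alpha^\star$. If $\|v_i\|=1$, let $A_i=\{y:\langle y,v_i\rangle\ge T_i\}$. Then $T_i/S\to1$, and $T_i=T$ when $v_i$ is one of the $x_\ell$. If $\|v_i\|<1$, let $A_i$ be a ball centered at $Sv_i$. Its radius is eventually at most $1$, since the ball of radius $1$ has Gaussian measure $e^{-(\|v_i\|^2+o(1))S^2/2}$. In both cases,
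\begin{align}
\E\big[\|Y/S-v_i\|^2\,\big|\,Y\in A_i\big]\to0. \label{eq:local}
\end{align}

Let $f$ be the indicator of $\bigcup_iA_i$. Then $\alpha_f\le\kappa\alpha^\star$ and $\beta_f(s_\ell)\ge\Phi(S-T)=\beta$. Each ball is eventually disjoint from all the other sets. The intersection of two half-spaces lies in $\{y:\langle y,v_i+v_j\rangle\ge T_i+T_j\}$, which has measure $o(\alpha^\star)$ because $\|v_i+v_j\|<2$. Hence $\alpha_f/(\kappa\alpha^\star)\to1$.

Set $U=v_i$ for the first $i$ with $Z\in A_i$. Then $\P(U=v_i)\to p_i$, and $\E\|Z/S-U\|^2\to0$ by~\eqref{eq:local}. Changing $U$ on an event of vanishing probability makes its law exactly $\nu$. This preserves the convergence, since $\|U\|\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

The upper bound in~\eqref{eq:sharp} is Theorem~\ref{thm:main}(c). If $\kappa=1$, then $D_\star=0$ and ordinary template matching is efficient, so~\eqref{eq:sharp} follows. Assume $\kappa>1$, and fix $\theta\in(0,1)$.

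\paragraph{Step 1: Particles, companions, and decoys.}
Put $\eta=1/\kappa$, $n=K-L$, and
\[
a=\frac\eta L,\qquad p=\frac{\sqrt\eta-\eta}L,\qquad q=\frac{1-\sqrt\eta}n,\qquad g=\frac{1-\sqrt\eta}{n-1}.
\]
Then $La+Lp+nq=1$ and, by the hypothesis $\kappa L\le n-2$,
\begin{align}
\frac gq=1+\frac1{n-1},\qquad r^2\triangleq\frac ga+\frac gp=\frac{\kappa L}{n-1}\le1-\frac1{n-1}. \label{eq:r}
\end{align}
Since $d\ge K$, we can choose a unit vector $e$ orthogonal to all $x_\ell$, and an $(n-1)$-dimensional subspace orthogonal to $e$ and to all $x_\ell$. In this subspace, take a regular simplex of $n$ unit vectors $u_j$, the decoys. Define the companions by
\[
\widetilde x_\ell=tx_\ell+\sqrt{1-t^2}\,e,\qquad t=1-\theta^2r^2/2,
\]
so that $\|\widetilde x_\ell\|=1$ and $\|\widetilde x_\ell-x_\ell\|=\theta r$. Let $\nu$ give mass $a$ to each $x_\ell$, mass $p$ to each $\widetilde x_\ell$, and mass $q$ to each $u_j$.

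\paragraph{Step 2: Pairwise merging costs.}
For atoms $v_i,v_j$ with masses $p_i,p_j$, put $\Gamma_{ij}=\|v_i-v_j\|^2/(p_i^{-1}+p_j^{-1})$. Each pair $\{x_\ell,\widetilde x_\ell\}$ has $\Gamma_{ij}=\theta^2g$. Every other pair has $\Gamma_{ij}\ge g$:
\begin{itemize}
\item Two decoys have squared distance $2n/(n-1)=2g/q$.
\item A decoy and a particle or companion have squared distance $2$, and $2\ge g/q+r^2$ by~\eqref{eq:r}.
\item For $\ell\ne\ell'$, a point of $\{x_\ell,\widetilde x_\ell\}$ and a point of $\{x_{\ell'},\widetilde x_{\ell'}\}$ have squared distance at least $t^2\Delta^2$. Assumption~\ref{assum} gives $r^2\le\Delta^2/8\le1/2$, so $t\ge3/4$ and $t^2\Delta^2\ge2r^2\ge g(p_i^{-1}+p_j^{-1})$.
\end{itemize}

\paragraph{Step 3: The optimal partition.}
By~\eqref{eq:ward}, a class $I$ of atoms contributes
\[
\frac{\sum_{i<j,\ i,j\in I}(p_i+p_j)\Gamma_{ij}}{\sum_{i\in I}p_i}\ge(|I|-1)\theta^2g
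\]
to the within-class variance. Equality holds only if $I$ is a singleton or a pair $\{x_\ell,\widetilde x_\ell\}$. There are $K+L$ atoms, so every partition into at most $K$ classes has variance at least $L\theta^2g$. The only partition attaining this value pairs each particle with its companion and leaves the decoys as singletons. Its class means are the decoys and the points
\begin{align}
b_\ell=x_\ell+(1-\sqrt\eta)(\widetilde x_\ell-x_\ell),\qquad\|b_\ell-x_\ell\|=\theta r(1-\sqrt\eta)=\theta D_\star. \label{eq:b}
\end{align}
The class mean nearest to $x_\ell$ is $b_\ell$. Indeed, $\theta D_\star<r$, the decoys are at distance $\sqrt2>r$, and any other $b_{\ell'}$ is at distance at least $\Delta-r>r$.

\paragraph{Step 4: Convergence of the fit.}
Take the picker of Lemma~\ref{lem:realize} for $\nu$. It is template matching with $K+L$ templates. Lemma~\ref{lem:kmeans}, with $\delta^2=\max\{1/S,\E\|Z/S-U\|^2\}$, gives $\Psi(\widehat\mu/S)\to\Psi^\star$. There are finitely many partitions of the atoms. By~\eqref{eq:pyth}, the nearest-center partition is therefore eventually the optimal one, and $\widehat\mu/S$ converges to its class means up to a permutation. Hence $D\to\theta D_\star$. Letting $\theta\uparrow1$ proves~\eqref{eq:sharp}, including the claim for template matching.

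\paragraph{Step 5: The correlation.}
Let $L=1$ and $4\le\kappa\le K-3$, so that $D_\star<1$. A vector within distance $D<1$ of the unit vector $x_0$ has normalized correlation at least $\sqrt{1-D^2}$ with it. This gives the lower bound in~\eqref{eq:corr}.

For the reverse bound, put $\sigma=\theta D_\star$ and $b=(1-\sigma^2)x_0+\sigma\sqrt{1-\sigma^2}\,e$. Then $\|b-x_0\|=\sigma$, $b$ is orthogonal to $b-x_0$, and $\langle b,x_0\rangle/\|b\|=\sqrt{1-\sigma^2}$. Replace the companion by
\[
\widetilde x_0=x_0+\frac{b-x_0}{1-\sqrt\eta}=b+\frac{b-x_0}{\sqrt\kappa-1}.
\]
We still have $\|\widetilde x_0-x_0\|=\theta r$, and
\[
\|\widetilde x_0\|^2=1-\sigma^2+\frac{\sigma^2}{(\sqrt\kappa-1)^2}=1-\frac{\theta^2(\kappa-2\sqrt\kappa)}{K-2}\le1.
\]
Only the distance from the companion to the decoys changes in Step 2. Its square is
\[
1+\|\widetilde x_0\|^2\ge2-\frac{\kappa-2\sqrt\kappa}{K-2}\ge1+\frac{1+\sqrt\kappa}{K-2}=\frac gq+\frac gp,
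\]
where the second inequality uses $\kappa-\sqrt\kappa\le K-3$. Steps 3 and 4 therefore apply with the picker of Lemma~\ref{lem:realize} for the modified distribution, and~\eqref{eq:b} gives $b_0=b$. The remaining class means converge, after rescaling, to decoys orthogonal to $x_0$. The largest correlation thus tends to $\sqrt{1-\theta^2D_\star^2}$. Letting $\theta\uparrow1$ proves~\eqref{eq:corr}.\qed

\end{document}
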